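\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{t_\star}
\newcommand{\Lap}{\mathcal{L}}

\title{\LARGE\bf Limits of norm-based solvability certificates for quadratic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dvijotham, Nguyen and Turitsyn certify that a parameterized quadratic system is solvable near a nominal solution, using a norm whose choice they leave open. We determine how close the best norm comes to the solvability boundary when the parameter moves along a line towards a simple fold and the nominal solution lies on the solution branch at a small distance $t$ from it. If the parameter enters only the constant term, the uncertified gap is $(\beta+o(1))t^2$ when an explicit curvature coefficient $\beta$ is positive, and zero when $\beta$ is negative. Otherwise the gap is generically of order $t^2$ or $t^{3/2}$, according to an explicit sign. In the cases with a gap, reaching distance $\epsilon$ takes $\log_2\log(1/\epsilon)+O(1)$ or $\log_{3/2}\log(1/\epsilon)+O(1)$ re-centered certificates. A norm built from the nominal Jacobian attains these counts, and no sequence of norms does better. A fixed norm needs $\Theta(\log(1/\epsilon))$ unless it is aligned with the fold. We also give two examples that are hard for all norms. One is a degenerate system in $n$ unknowns that needs $\Omega(\epsilon^{-2^{n-5}})$ certificates along a line. The other is a power network with $k$ loads and a convex solvability region, which needs $\Theta(\epsilon^{-k/2})$ certificates to be covered, wherever the nominal points are placed.
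\end{abstract}

\section{Introduction}
This paper asks how much can be certified by the solvability test of Dvijotham, Nguyen and Turitsyn \cite{DNT17}. The test applies to a system $f(x,u)=0$ that is quadratic in the state $x$ and affine in the parameter $u$. From a nominal solution and a norm, it produces a set of parameters for which a solution is guaranteed. Its authors report that the norm strongly affects the size of this set, and they leave its choice open.

The question matters most near the boundary of the solvability region, which in a power grid is the point of voltage collapse. An operator who wants to certify a loading close to collapse can change the norm, or can move the nominal point and apply the test again. The tightness result in \cite[Thm.~3]{DNT17} does not say what either step gains. It concerns solutions inside a ball of the chosen norm, so it does not bound the distance to the true boundary.

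When $u$ enters only the constant term, the test is the affine-invariant Newton--Kantorovich condition \cite{DH79}. Repeated use of such conditions underlies certified path following, where the number of steps is bounded by the length of the path in the condition metric \cite{Shu09}. That length grows like $\log(1/\epsilon)$ as a path comes within $\epsilon$ of a fold. Newton's method on an extended system locates a fold quickly \cite{MS80}, but it does not certify the parameters on the way there.

For power flow, explicit conditions have been derived in $\ell_p$ norms \cite{BZ16,WBLP18} and with diagonal weights \cite{YNT15}. Cui and Sun \cite{CS19} give a condition that dominates the power flow conditions of \cite{WBLP18} and \cite{DNT17}. Convex restrictions \cite{LNDT19} replace balls by polytopes and can be applied in sequence \cite{LTMR20}. These papers prove that particular sets are certified. We know of no earlier result that gives the best rate of approach to the boundary over all norms.

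We prove the following about the test of \cite{DNT17}:
\begin{itemize}
\item[(1)] \emph{Lower bounds valid for every norm} on the gap left at a generic simple fold, from nominal points on the solution branch. The exponents are sharp, and in two of the three cases so is the leading constant.
\item[(2)] \emph{An explicit norm}, formed at the nominal point, that attains these exponents. It lowers the number of certificates from order $\log(1/\epsilon)$ to order $\log\log(1/\epsilon)$.
\item[(3)] \emph{Examples} in which every choice of norms needs a power of $1/\epsilon$ certificates.
\end{itemize}
The lower bounds concern this test and a given quadratic formulation. They do not apply to the different tests of \cite{CS19,LNDT19}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the main results and their consequences for power flow. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

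\section{Background and mathematical formulation}\label{sec:form}
We write $\norm{\cdot}$ for an arbitrary norm on $\R^n$ and its induced matrix norm, and $|\cdot|$ for the Euclidean norm. The diagonal matrix with diagonal $x$ is $[x]$, and $a^+=\max(a,0)$. Quotients and powers of vectors are taken entrywise. Complex systems are treated as real systems of twice the size.

Let $f:\R^n\times\R^k\to\R^n$ be quadratic in $x$ and affine in $u$. Its quadratic part is $Q(x,x,u)$, with $Q$ symmetric in its first two arguments. A \emph{nominal point} is a solution $(x^\star,u^\star)$ with invertible Jacobian $J_\star=\partial_xf(x^\star,u^\star)$. For a target $u$, define
\begin{equation}\label{eq:T}
T(y)=y-J_\star^{-1}f(x^\star+y,u)=v+My+B(y).
\end{equation}
Here $v$ is a vector, $M$ is a matrix, $B(y,y')=-J_\star^{-1}Q(y,y',u)$ and $B(y)=B(y,y)$. Put
\[e=\norm{v},\qquad g=\norm{M},\qquad h=\max_{\norm{y}\le1}\norm{B(y)}.\]
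We say that the norm \emph{certifies} $u$ from the nominal point if
\begin{equation}\label{eq:test}
2\sqrt{eh}+g\le1 .
\end{equation}
This is the largest region in \cite[Thm.~2]{DNT17}. If $eh>0$, it implies that $T$ maps the ball of radius $\sqrt{e/h}$ into itself, so Brouwer's theorem gives a solution. A \emph{certificate} is a nominal point together with a norm. Multiplying the norm by a constant does not change \eqref{eq:test}.

\paragraph{Folds}
Restrict $u$ to a line with coordinate $t$, and write $f(x,t)$ and $f_t(x)=\partial_tf(x,t)$. Suppose that $f(x^\circ,0)=0$ and that $J^\circ=\partial_xf(x^\circ,0)$ has rank $n-1$, with left and right null vectors $\ell$ and $r$. Define
\[P(y,y')=\ell^TQ(y,y',0),\qquad s(x)=-\ell^Tf_t(x).\]
The point is a \emph{simple fold} if $P(r,r)\ne0$ and $s(x^\circ)\ne0$. After scaling $\ell$ and $r$, and reversing $t$ if necessary, we have $P(r,r)=s(x^\circ)=1$. Near $x^\circ$ there is then no solution for small $t<0$, and there are two for small $t>0$. We follow one of them and choose the sign of $r$ so that it is $x^\circ+\sqrt t\,r+O(t)$.

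Let $c$ be the unique solution of
\[J^\circ c=-Q(r,r,0)-f_t(x^\circ),\qquad P(r,c)=0 .\]
The results depend on three numbers:
\begin{equation}\label{eq:inv}
\beta=P(c,c),\qquad \mu=Ds(x^\circ)r,\qquad \nu=Ds(x^\circ)c .
\end{equation}
We call the case in which $f_t$ does not depend on $x$ the \emph{constant case}. There $M=0$ and $\mu=\nu=0$.

\begin{definition}[Problem statement]
For the nominal point on the branch at $t=\ts>0$, find
\[G(\ts)=\inf\{t\ge0:\ \text{some norm certifies }t\}.\]
For a fixed, sufficiently small $t_0>0$, find the least number $N(\epsilon)$ of certificates that cover $[\epsilon,t_0]$, using nominal points on the branch with $0<\ts\le t_0$.
\end{definition}

\section{The best possible norm}\label{sec:main}
The argument is easiest to see for a single line feeding one load. The power flow equation is $\overline V(V-1)=u$. With $V=\frac12+z+iw$ and $u+\frac14=a+ib$, it becomes
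\begin{equation}\label{eq:two}
z^2+w^2=a,\qquad w=b .
\end{equation}
At a nominal point $(z^\star,w^\star)$ we have $B(y)=-(|y|^2/(2z^\star),0)$ and
\begin{equation}\label{eq:twov}
v=\Big(\frac{a-b^2-z^{\star2}+(b-w^\star)^2}{2z^\star},\ b-w^\star\Big).
\end{equation}
The Euclidean norm certifies $u$ exactly when $|v|\le|z^\star|/2$.

No norm does better. Scale any norm so that $h=1$, and let $R$ be the Euclidean radius of its unit ball. The ball is mapped into itself by $B$, so $R^2/(2|z^\star|)\le R$. It contains $4v$ when \eqref{eq:test} holds, so $|v|\le R/4\le|z^\star|/2$.

A lossless line with a unity power factor load corresponds to $a=\frac14$ and $b=\frac12-t$. The condition then reads $|t-\ts|\le\ts(1-\ts)$, and so $G(\ts)=\ts^2$ exactly. Starting from no load, the best sequence of gaps is $\frac12,\frac14,\frac1{16},\frac1{256},\dots$

The next lemma extends this argument to any supporting hyperplane given by a convex combination of terms $\ell^TF$. Such hyperplanes are the insolvability certificates of \cite{MLD13}.

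\begin{lemma}\label{lem:mid}
Let $f=F(x)-u$ with $Q\neq0$. Suppose that $P=\ell^TQ$ is positive semidefinite and that $\ell^TF$ attains its minimum at $x_\ell$. Put $|y|_P=P(y,y)^{1/2}$. If some norm certifies $u$ from $x^\star$, then
\begin{equation}\label{eq:mid}
\ell^T\big(u-F(x_\ell)\big)\ \ge\ \tfrac12\,|x^\star+2v-x_\ell|_P^2 .
\end{equation}
If $P$ is positive definite and $F(x_\ell)$ itself is certified, then $F(2x_\ell-x^\star)=F(x^\star)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mid}.\end{proof}

It is classical that the Jacobian is singular midway between two solutions \cite{MHH00}. The lemma says that, among boundary points exposed by a definite form, only such midpoints can be certified. A nominal problem with finitely many solutions therefore certifies only finitely many of these points, even if all norms are allowed.

Our main theorem needs no definiteness. Its upper bounds use the following norm. Let $\varsigma$ be the smallest singular value of $J_\star$, with unit left and right singular vectors $\tilde\ell$ and $\tilde r$. For a constant $C$, define
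\begin{equation}\label{eq:norm}
\begin{aligned}
\tilde z(y)&=\tilde\ell^TQ(\tilde r,y,\ts)\big/\tilde\ell^TQ(\tilde r,\tilde r,\ts),\\
\norm{y}&=\max\Big\{|\tilde z(y)|,\ \frac{|y-\tilde z(y)\tilde r|}{C\varsigma}\Big\}.
\end{aligned}
\end{equation}
Its unit ball is a thin cylinder around the critical direction, with ends tilted according to $Q$.

\begin{theorem}\label{thm:main}
At a simple fold, the following hold as $\ts\downarrow0$.
\begin{itemize}
\item[(a)] In the constant case with $\beta>0$,
\[G(\ts)=(\beta+o(1))\,\ts^2.\]
In the constant case with $\beta<0$ or $c=0$, one norm certifies all of $[0,\ts]$ once $\ts$ is small.
\item[(b)] If $\mu>0$, then
\[G(\ts)=(2\mu+o(1))\,\ts^{3/2}.\]
\item[(c)] If $\mu<0$, then
\[(\beta^++|\nu|-o(1))\,\ts^2\le G(\ts)\le O(\ts^2).\]
\end{itemize}
Each upper bound is attained by a single norm that certifies the whole segment up to $\ts$. For every sufficiently large fixed $C$, the norm \eqref{eq:norm} attains the upper bounds in (b) and (c), and leaves a gap $O(\ts^2)$ in the constant case.
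\end{theorem}
\begin{proof}See Appendices~\ref{app:scale}--\ref{app:up}.\end{proof}

\begin{corollary}\label{cor:count}
In case (a) with $\beta>0$, and in case (c) with $\beta^++|\nu|>0$,
\[N(\epsilon)=\log_2\log(1/\epsilon)+O(1).\]
In case (b),
\[N(\epsilon)=\log_{3/2}\log(1/\epsilon)+O(1).\]
The norm \eqref{eq:norm} attains both counts. In case (a) with $\beta<0$ or $c=0$, one certificate suffices for all $\epsilon$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The three numbers in \eqref{eq:inv} describe three sources of loss.

(1) The vector $c$ measures how the branch bends. Test \eqref{eq:test} bounds $v$ and $B(y)$ separately, so the ball must contain two points lying on opposite sides of the fold solution, displaced along $\pm c$. If $\beta>0$, the quadratic term is larger at one of them than at the solution. If $\beta<0$, nothing is lost.

(2) When $\mu>0$, the linear term $My$ helps the self-mapping. The test charges $\norm{M}$ for it regardless, which costs half an order.

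(3) When $\mu<0$, that charge has the right sign. The linear term still varies between the two displaced points, which costs $|\nu|$.

\subsection{The role of the assumptions}
The norm has to be adapted to the fold.

\begin{proposition}\label{prop:fixed}
At a simple fold, fix a norm independent of $\ts$, and let
\[\theta=\Big(\norm{r}^2\max_{\norm{y}\le1}|P(y,y)|\Big)^{-1}\in(0,1].\]
This norm leaves the gap $(1-\theta+o(1))\ts$. If $\theta<1$, it needs $\Theta(\log(1/\epsilon))$ certificates to cover $[\epsilon,t_0]$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The lower bounds in Theorem~\ref{thm:main} require nominal points on the given line. For $f=F(x)-u$, the line through $F(x^\circ)$ in the direction $Q(r,r)$ has $c=0$. Hence a simple fold can be certified exactly from $x^\circ+\sigma r$ for small $\sigma>0$. That choice presupposes knowledge of the fold, and Theorem~\ref{thm:star} below shows that free nominal points still cannot cover a whole region cheaply. Theorem~\ref{thm:deg} shows that the fold must be simple.

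\subsection{Consequences for AC power flow}
Consider a network without shunts, whose slack voltage is $1$ and whose lines share one $R/X$ ratio. Let every other bus carry a load with the matching power factor. This includes resistive networks with real loads. After a rotation, the equations are
\begin{equation}\label{eq:pf}
[\overline V]\Lap(V-\one)+\rho d=0 .
\end{equation}
Here $\Lap$ is the real grounded Laplacian, $d>0$ is the demand and $\rho$ is the load factor. Assume that the network stays connected when the slack bus is deleted.

\begin{corollary}\label{cor:pf}
Suppose that $\Lap^{-1}d$ is not a constant vector. The branch of \eqref{eq:pf} starting at $V=\one$, $\rho=0$ ends at the loadability limit $\rho^\circ$ in a simple fold with $\beta>0$. With arbitrary norms and nominal points anywhere on this branch, the least number of certificates covering $[0,\rho^\circ-\epsilon]$ is $\log_2\log(1/\epsilon)+O(1)$. If some bus is not adjacent to the slack bus, the $\infty$-norm needs $\Theta(\log(1/\epsilon))$.
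\end{corollary}
\begin{proof}See Appendix~\ref{app:pf}.\end{proof}

The experiments in \cite{DNT17} use the reciprocal voltages $\gamma=1/V$, so the load enters the quadratic term. For real voltages this formulation falls under case (c), with $\beta>0$ unless $c=0$ (Appendix~\ref{app:pf}). Apart from that exception, it has the same optimal order.

Case (b) also occurs. The equation $(1-u)V^2-V+d=0$ describes a reactive load $d>0$ with shunt compensation $u$. It has $\mu>0$ on its high-voltage branch.

\subsection{Computational issues}
The norm \eqref{eq:norm} uses one singular triple of $J_\star$ and does not require the location of the fold. Nor does $h$ have to be computed exactly. One can split $y$ into $\tilde z(y)\tilde r$ and a remainder, expand $B(y)$ and $My$, and bound each term with Euclidean or Frobenius norms. This changes only the error terms in Appendix~\ref{app:up}. The admissible $C$ and the $O(1)$ terms depend on the system.

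\section{Examples that are hard for every norm}\label{sec:ex}
Let $k$ load buses each be joined to the slack bus by a line of unit admittance. The equations are $k$ copies of \eqref{eq:two}. The solvability region is the convex set $\{a_j\ge b_j^2,\ j=1,\dots,k\}$.

\begin{theorem}\label{thm:star}
For $0<\epsilon<1$, the least number of certificates covering
\[\{|b_j|\le1,\ \ \epsilon\le a_j-b_j^2\le1,\ \ j=1,\dots,k\},\]
with arbitrary nominal points and arbitrary norms, lies between $(2\epsilon)^{-k/2}$ and $(C_1/\epsilon)^{k/2}$. Here $C_1$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

For the second example let $n\ge5$ and $m=n-3$. The unknowns are $x_0,\dots,x_m\in\R$ and $w\in\R^2$, and the equations are
\begin{equation}\label{eq:deg}
\begin{gathered}
x_0^2=t,\qquad x_{j+1}=x_j^2\quad(0\le j<m),\\
\begin{pmatrix}x_m&x_{m-1}\\x_{m-1}&1+x_m\end{pmatrix}w=0 .
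\end{gathered}
\end{equation}
The system is solvable exactly for $t\ge0$. For $0<t\le1/3$, its solutions are bounded and nonsingular.

\begin{theorem}\label{thm:deg}
With arbitrary norms and nominal points in $0<\ts\le1/3$, covering $[\epsilon,2\epsilon]$ for \eqref{eq:deg} takes at least $\frac1{24}(6\epsilon)^{-2^{n-5}}$ certificates.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

\section{Conclusions}\label{sec:conc}
At a generic simple fold, choosing the norm well turns the linear approach of the certificate of \cite{DNT17} into a superlinear one. The best order is $2$ or $3/2$, except in the constant case with $\beta<0$, where the boundary is reached exactly. The norm \eqref{eq:norm} attains both orders. Further gains along the same branch require a different test or a different formulation.

We have not determined the leading constant in case (c). We have also not determined the exact order in three nongeneric situations: the constant case with $\beta=0$ and $c\ne0$; the nonconstant case with $\mu=0$; and case (c) with $\beta\le0$ and $\nu=0$. It would also be useful to know how the $O(1)$ terms in Corollary~\ref{cor:pf} depend on the network.

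\begin{thebibliography}{LTMR20}
\bibitem[BZ16]{BZ16} S.~Bolognani and S.~Zampieri. On the existence and linear approximation of the power flow solution in power distribution networks. \emph{IEEE Trans. Power Syst.}, 31(1), 2016.
\bibitem[CS19]{CS19} B.~Cui and X.~A. Sun. Solvability of power flow equations through existence and uniqueness of complex fixed point. arXiv:1904.08855, 2019.
\bibitem[DH79]{DH79} P.~Deuflhard and G.~Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. \emph{SIAM J. Numer. Anal.}, 16(1), 1979.
\bibitem[DNT17]{DNT17} K.~Dvijotham, H.~Nguyen and K.~Turitsyn. Solvability regions of affinely parameterized quadratic equations. arXiv:1703.08881, 2017.
\bibitem[HP94]{HP94} J.~H. Hubbard and P.~Papadopol. Superattractive fixed points in $\mathbb{C}^n$. \emph{Indiana Univ. Math. J.}, 43(1), 1994.
\bibitem[JDS20]{JDS20} M.~Jeeninga, C.~De~Persis and A.~van~der~Schaft. DC power grids with constant-power loads, Parts I and II. arXiv:2010.01076 and arXiv:2011.09333, 2020.
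\bibitem[LNDT19]{LNDT19} D.~Lee, H.~D. Nguyen, K.~Dvijotham and K.~Turitsyn. Convex restriction of power flow feasibility sets. \emph{IEEE Trans. Control Netw. Syst.}, 6(3), 2019.
\bibitem[LTMR20]{LTMR20} D.~Lee, K.~Turitsyn, D.~K. Molzahn and L.~A. Roald. Feasible path identification in optimal power flow with sequential convex restriction. \emph{IEEE Trans. Power Syst.}, 35(5), 2020.
\bibitem[MHH00]{MHH00} Y.~V. Makarov, D.~J. Hill and I.~A. Hiskens. Properties of quadratic equations and their application to power system analysis. \emph{Int. J. Electr. Power Energy Syst.}, 22(5), 2000.
\bibitem[MLD13]{MLD13} D.~K. Molzahn, B.~C. Lesieutre and C.~L. DeMarco. A sufficient condition for power flow insolvability with applications to voltage stability margins. \emph{IEEE Trans. Power Syst.}, 28(3), 2013.
\bibitem[MS80]{MS80} G.~Moore and A.~Spence. The calculation of turning points of nonlinear equations. \emph{SIAM J. Numer. Anal.}, 17(4), 1980.
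\bibitem[Shu09]{Shu09} M.~Shub. Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric. \emph{Found. Comput. Math.}, 9(2), 2009.
\bibitem[WBLP18]{WBLP18} C.~Wang, A.~Bernstein, J.-Y. Le~Boudec and M.~Paolone. Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks. \emph{IEEE Trans. Smart Grid}, 9(2), 2018.
\bibitem[YNT15]{YNT15} S.~Yu, H.~D. Nguyen and K.~S. Turitsyn. Simple certificate of solvability of power flow equations for distribution systems. \emph{IEEE PES General Meeting}, 2015.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:mid}}\label{app:mid}
Scale the norm so that $h=1$, and let $K$ be its unit ball. Then $B(K)\subseteq K$ and $4v\in K$. Put $\xi=x^\star-x_\ell$ and $R=\max_K|y|_P$.

Since $\ell^TF(x)=\ell^TF(x_\ell)+|x-x_\ell|_P^2$, we have $\ell^TJ_\star y=2P(\xi,y)$. For $y\in K$,
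\[|y|_P^2=-\ell^TJ_\star B(y)=-2P(\xi,B(y))\le2|\xi|_PR .\]
Hence $R\le2|\xi|_P$ and $|v|_P\le|\xi|_P/2$. Using $u=F(x^\star)+J_\star v$,
\begin{align*}
\ell^T(u-F(x_\ell))&=|\xi|_P^2+2P(\xi,v)\\
&=\tfrac12|\xi+2v|_P^2+\tfrac12|\xi|_P^2-2|v|_P^2 ,
\end{align*}
which gives \eqref{eq:mid}.

If $u=F(x_\ell)$ and $P$ is definite, then $y=x_\ell-x^\star$ equals $2v$. Thus $J_\star y=2(J_\star y+Q(y,y))$, which is the same as $F(x^\star+2y)=F(x^\star)$. \qed

\subsection{Rescaling near the fold}\label{app:scale}
An invertible linear change of the equations leaves \eqref{eq:T} unchanged. An invertible linear change of the unknowns only relabels the norms. We use both freely. Implied constants depend on $f$ and on constants fixed earlier, but never on the norm being tested.

Let $W=\{w:P(r,w)=0\}$ and write $x=x^\circ+zr+w$ with $w\in W$. The map $J^\circ$ sends $W$ bijectively onto $\ker\ell^T$. Replace $f$ by
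\[f_1=\ell^Tf,\qquad f_2=(J^\circ|_W)^{-1}\big(f+f_1f_t(x^\circ)\big).\]
Then
\[f_1=z^2+P(w,w)-t\,s(x),\qquad f_2=w-cz^2+R,\]
where every monomial of $R$ is divisible by one of $zw_i$, $w_iw_j$, $tz$, $tw_i$. By the implicit function theorem, the branch is parameterized by $z=\sigma>0$, with
\[w^\star=\sigma^2c_\sigma,\quad c_\sigma=c+O(\sigma),\quad \ts=\sigma^2(1+O(\sigma)).\]

Introduce $X=(p,q)\in\R\times W$ and $\tau$ by
\[x=x^\star-\sigma pr-\sigma^2q,\qquad t=\tau\ts,\]
and put $\Phi=(f_1,f_2)/\sigma^2$. Then
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_1&=(1-p)^2+\sigma^2P(c_\sigma-q,c_\sigma-q)-\tau S(X),\\
\Phi_2&=c_\sigma-q-c(1-p)^2+R/\sigma^2 .
\end{aligned}
\end{equation}
Here $S=\ts s(x)/\sigma^2$. Splitting it by degree as $S=S_0-S_1+S_2$ gives
\begin{align*}
S_0&=1+\sigma^2P(c_\sigma,c_\sigma),\qquad S_2(X)=O(\sigma^2)|X|^2,\\
S_1(X)&=\sigma(\mu+O(\sigma))p+\sigma^2(Ds(x^\circ)+O(\sigma))q .
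\end{align*}

The nominal point is $X=0$, $\tau=1$. Its Jacobian is
\[\mathcal J=\begin{pmatrix}-2&0\\2c&-I\end{pmatrix}+O(\sigma).\]
In $\partial_\tau\Phi_2$, the constant term and the coefficient of $p$ are $O(\sigma)$, and all other coefficients are $O(\sigma^2)$. It follows that, for a fixed vector $m_0\in W$,
\begin{equation}\label{eq:vMB}
\begin{aligned}
v&=(1-\tau)\big((\tfrac12,c)+O(\sigma)\big),\\
MX&=(1-\tau)\big(\sigma p\,(-\tfrac\mu2,m_0)+O(\sigma^2)|X|\big),\\
B(X,X')&=(\tfrac12pp',0)+O(\sigma+t)|X||X'| .
\end{aligned}
\end{equation}

One component is needed more precisely. Let $\lambda$ be $-\frac12$ times the first row of $\mathcal J$:
\begin{equation}\label{eq:lam}
\lambda(X)=p+\sigma^2P(c_\sigma,q)-\tfrac12S_1(X).
\end{equation}
By \eqref{eq:T}, $2\lambda(T(X)-X)=\Phi_1(X)$. Comparing terms of each degree gives the exact identities
\begin{equation}\label{eq:exact}
\begin{aligned}
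2\lambda(v)&=(1-\tau)S_0,\\
2\lambda(MX)&=-(1-\tau)S_1(X),\\
2\lambda(B(X))&=p^2+\sigma^2P(q,q)-\tau S_2(X).
\end{aligned}
\end{equation}

The next lemma controls arbitrary norms. Its proof is the escape-rate argument for homogeneous polynomial maps, as in \cite{HP94}.

\begin{lemma}\label{lem:esc}
Fix $D\ge1$, and let $\sigma$ and $t\ge0$ be small. There is $\kappa=\frac12-O(\sigma+t)$ such that every norm satisfies $h\norm{X}\ge\kappa|p|$ whenever $|q|\le D|p|$.
\end{lemma}
\begin{proof}
Let $X_0=X$ and $X_{j+1}=B(X_j)$. By \eqref{eq:vMB}, all $X_j$ satisfy $|q_j|\le D|p_j|$, and $|p_{j+1}|\ge\kappa p_j^2$. So $\kappa|p_j|\ge(\kappa|p|)^{2^j}$, whereas $h\norm{X_j}\le(h\norm{X})^{2^j}$. Use the equivalence of norms, take $2^j$-th roots, and let $j\to\infty$.
\end{proof}

Applying the lemma to $v$, with $D>2|c|$, gives
\begin{equation}\label{eq:eh}
4eh\ge|1-\tau|\,(1-O(\sigma+t)).
\end{equation}
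In particular, for small $t_0$, every certified $t\in[0,t_0]$ satisfies $t\le3\ts$.

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:low}
Suppose that a norm certifies $\tau\ge0$. We may assume $\tau=O(\sigma)$, since otherwise the bounds hold already. Scale the norm so that $e=h=\alpha$, let $K$ be its unit ball, and put $\gamma=1-2\alpha\ge g$. By \eqref{eq:eh}, $\alpha=\frac12-O(\sigma)$ and $\gamma=O(\sigma)$. If $\mu\neq0$, then $\gamma$ is at least the spectral radius of $M$, which by \eqref{eq:vMB} is at least $|\mu|\sigma/3$.

\emph{Step 1: a bounded part of the ball.}
Fix $D>2|c|+1$, and also $D>6|m_0|/|\mu|$ if $\mu\ne0$. Let
\[K'=K\cap\{|q|\le D\}.\]
A point of $K'$ with $|p|>2$ would give $\frac12\ge h\norm{X}>2\kappa$ by Lemma~\ref{lem:esc}, which is false. Hence $|p|\le2$ on $K'$.

By \eqref{eq:vMB}, the symmetric convex set $K'$ contains $v/\alpha$ and is mapped into itself by $B/\alpha$. When $\mu\ne0$, it is also mapped into itself by $M/\gamma$.

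\emph{Step 2: an identity for the loss.}
Let $X_B$ maximize $\lambda\circ B$ on $K'$, and let $X_M$ maximize $\lambda\circ M$ on $K'$. Define three points $A_i=(p_i,q_i)$ of $K'$ by
\[A_1=v/\alpha,\quad A_2=B(X_B)/\alpha,\quad A_3=MX_M/\gamma,\]
with $A_3=0$ in the constant case. With weights $(\omega_1,\omega_2,\omega_3)=(\alpha,\alpha,\gamma)$, their average is
\[X=(p,q)=v+B(X_B)+MX_M\in K' .\]
By \eqref{eq:vMB},
\begin{equation}\label{eq:qs}
q_1=2c+O(\sigma),\quad q_2=O(\sigma),\quad q=c+O(\sigma).
\end{equation}
Define
\[\delta_B=\lambda(B(X_B)-B(X)),\qquad\delta_M=\lambda(MX_M-MX).\]
Both are nonnegative, and $\delta_B+\delta_M=\lambda(X-T(X))=-\Phi_1(X)/2$. So \eqref{eq:Phi} and \eqref{eq:qs} give
\begin{equation}\label{eq:key}
(1-p)^2+2\delta_B+2\delta_M=\tau(1+O(\sigma))+O(\sigma^4).
\end{equation}
In particular $p=1+o(1)$.

\emph{Step 3: case (b).}
Since $-X\in K'$, we have
\[\delta_M\ge-2\lambda(MX)=(\mu+o(1))\sigma\]
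by \eqref{eq:exact}. Now \eqref{eq:key} gives $\tau\ge(2\mu-o(1))\sigma$.

\emph{Step 4: cases (a) and (c).}
We may assume $\tau=O(\sigma^2)$. Then $\delta_B=O(\sigma^2)$ by \eqref{eq:key}. Because $\lambda\circ B$ is a quadratic form and $X$ is the average of the $A_i$,
\begin{align*}
2\delta_B&\ge2\sum_i\omega_i\lambda(B(A_i))-2\lambda(B(X))\\
&=2\sum_i\omega_i\lambda(B(A_i-X))\\
&\ge\sigma^2\sum_i\omega_iP(q_i-q,q_i-q)-O(\sigma^4).
\end{align*}
By \eqref{eq:qs} and $\omega_3=O(\sigma)$, the last line equals $\beta\sigma^2+O(\sigma^3)$. As $\delta_B\ge0$, we obtain $2\delta_B\ge\beta^+\sigma^2-O(\sigma^3)$.

Next, $\lambda(B(A_i))\le\lambda(B(X))+\delta_B$ gives $p_i^2\le p^2+O(\sigma^2)$. Hence $p_i\le p+O(\sigma^2)$ for all three points. Their average is $p$, and $\omega_1=\omega_2\ge\frac13$, so $p_1$ and $p_2$ both equal $p+O(\sigma^2)$. By \eqref{eq:exact} and \eqref{eq:qs},
\[2\lambda(M(A_i-X))=(-1)^i\nu\sigma^2+O(\sigma^3),\qquad i=1,2.\]
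Therefore $2\delta_M\ge|\nu|\sigma^2-O(\sigma^3)$, and \eqref{eq:key} gives
\[\tau\ge(\beta^++|\nu|-O(\sigma))\sigma^2.\]
Since $t=\tau\ts$ and $\sigma^2\sim\ts$, all the lower bounds follow. \qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}\label{app:up}
Throughout this subsection $0\le\tau\le1$.

\emph{The norm \eqref{eq:norm}.}
We have $J_\star=J^\circ+O(\sigma)$, and $0$ is a simple singular value of $J^\circ$. So, up to sign, $\tilde\ell=\ell/|\ell|+O(\sigma)$ and $\tilde r=r/|r|+O(\sigma)$. Since $\ell^TJ_\star r=2\sigma+O(\sigma^2)$,
\begin{equation}\label{eq:svd}
\varsigma=\frac{2\sigma}{|\ell||r|}+O(\sigma^2),\qquad J_\star^{-1}=\frac{r\ell^T}{2\sigma}+O(1).
\end{equation}
It follows that $\tilde z(y)=|r|P(r,y)+O(\sigma)|y|$.

Substitute $y=-\sigma(pr+\sigma q)$. Up to a positive factor, the norm becomes $\max\{|\pi(X)|,|\pi'(X)|/C'\}$, where
\[\pi(X)=p+O(\sigma^2)q,\qquad\pi'(X)=q+O(1)p+O(\sigma)q\]
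are linear and $C'$ is comparable to $C$. These implied constants do not depend on $C$. For fixed $C$, the unit ball has $|q|=O(1)$ and $|p|\le1+O(\sigma^2)$.

By \eqref{eq:lam},
\[\pi(X)=(1+\tfrac12\mu\sigma+O(\sigma^2))\lambda(X)+O(\sigma^2)|q|.\]
So \eqref{eq:exact} gives the following for $X$ in the unit ball:
\begin{align*}
|\pi(v)|&\le\tfrac12(1-\tau)(1+\tfrac12\mu\sigma+O(\sigma^2)),\\
|\pi(B(X))|&\le\tfrac12(1+\tfrac12\mu\sigma+O(\sigma^2)),\\
|\pi(MX)|&\le(1-\tau)(\tfrac12|\mu|\sigma+O(\sigma^2)).
\end{align*}
By \eqref{eq:vMB}, the corresponding values of $|\pi'|$ are at most $(1-\tau)C_2$, $C_2$ and $(1-\tau)C_2\sigma$ for small $\sigma$, where $C_2$ does not depend on $C$. Suppose that $\mu\ne0$ or $M=0$. For large $C$, the three displayed bounds are then bounds on $e$, $h$ and $g$. Consequently
\[2\sqrt{eh}+g\le\sqrt{1-\tau}\,\big(1+\mu^+\sigma+O(\sigma^2)\big).\]
This is at most $1$ whenever $\tau\ge2\mu^+\sigma+O(\sigma^2)$, which proves the claims about \eqref{eq:norm}.

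\emph{The sharp bound in case (a).}
Here $B$ does not depend on $\tau$, and $v=(1-\tau)v_0$. The fold is the point $X^\circ=(1,c_\sigma)$, and $X^\circ=v_0+B(X^\circ)$. Define
\[\langle X,X'\rangle=pp'+\sigma^2P(q,q').\]
By \eqref{eq:lam} and \eqref{eq:exact},
\[\lambda(X)=\langle X^\circ,X\rangle,\qquad2\lambda(B(X,X'))=\langle X,X'\rangle,\]
and $2\lambda(v_0)=\lambda(X^\circ)=S_0$. Put $\Delta=2v_0-X^\circ$. Then $\Delta\in\ker\lambda$, $\Delta=(0,c)+O(\sigma)$, and $2B(X^\circ)=X^\circ-\Delta$.

Assume first that $c\ne0$. Write
\[X=\xi X^\circ+E,\qquad E=\omega\Delta+Z,\]
where $Z\in\ker\lambda$ and the $q$-part of $Z$ is orthogonal to $c$. The coordinates $(\xi,\omega,Z)$ are equivalent to $(p,q)$, uniformly for small $\sigma$. For $0<\eta<1$, take the norm with unit ball
\[K=\{|\omega|\le1+\eta,\ \ |\xi|+\eta|Z|^2\le1\}.\]
This ball contains $2v_0=X^\circ+\Delta$, so $e\le(1-\tau)/2$.

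Let $X\in K$. The $p$-part of $E$ is $O(\sigma^2)|E|$. By \eqref{eq:vMB},
\[2B(X)=\xi^2(X^\circ-\Delta)+O(\sigma)(|E|+|E|^2).\]
Let $(\xi',\omega',Z')$ be the coordinates of $2B(X)$. For fixed $\eta$ and small $\sigma$, we get $|\omega'|\le1+\eta$ and
\begin{align*}
\xi'&=\xi^2+\langle E,E\rangle/S_0\\
&\le\xi^2+(\beta+\eta)\sigma^2\omega^2+C_\eta\sigma^2|Z|^2,\\
|Z'|^2&\le C_3\sigma^2\omega^2+C_\eta\sigma^2|Z|^2 .
\end{align*}
Here $C_3$ does not depend on $\eta$. The bound on $\xi'$ uses the arithmetic--geometric mean inequality for the cross term in $\langle E,E\rangle$.

Since $\xi^2\le1-\eta|Z|^2$, the terms in $|Z|^2$ are absorbed for small $\sigma$. Also $\xi'\ge-O(\sigma^2)$. Therefore
\[|\xi'|+\eta|Z'|^2\le H:=1+(1+\eta)^2(\beta+\eta+C_3\eta)^+\sigma^2 .\]
Thus $2B(K)\subseteq HK$, and $4eh\le(1-\tau)H$. Every $\tau\in[H-1,1]$ is certified. If $\beta>0$, let $\eta\downarrow0$. If $\beta<0$, a small fixed $\eta$ gives $H=1$.

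If $c=0$, the branch is exactly $x^\circ+\sigma r$, so $\Delta=0$. Drop the coordinate $\omega$ and let $Z$ range over $\ker\lambda$. The same computation gives $H=1$. \qed

\subsection{Proofs of Corollary~\ref{cor:count} and Proposition~\ref{prop:fixed}}\label{app:count}
Let $k\in\{2,\frac32\}$ be the relevant exponent. By Appendix~\ref{app:low} and \eqref{eq:eh}, a certificate at $\ts$ covers within $[0,t_0]$ only points of $[a\ts^k,3\ts]$, for a constant $a>0$. For a large constant $A$, this interval has length at most $1$ in the coordinate $\log_k(A+\log(1/t))$. Hence $N(\epsilon)\ge\log_k\log(1/\epsilon)-O(1)$.

Conversely, the norm \eqref{eq:norm} covers $[a'\ts^k,\ts]$ for a constant $a'$. The sequence $t_{j+1}=a't_j^k$ falls below $\epsilon$ after $\log_k\log(1/\epsilon)+O(1)$ steps. The last claim of the corollary is Theorem~\ref{thm:main}(a) with $\ts=t_0$.

For a fixed norm and $0\le t\le3\ts$, \eqref{eq:svd} gives $g=O(\sigma)$ and
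\begin{align*}
e&=|t-\ts|\Big(\frac{\norm{r}}{2\sigma}+O(1)\Big),\\
h&=\frac{\norm{r}}{2\sigma}\max_{\norm{y}\le1}|P(y,y)|+O(1).
\end{align*}
So $4eh=|1-\tau|(1+O(\sigma))/\theta$, which gives the stated gap. If $\theta<1$, each certificate covers an interval whose length in the coordinate $\log t$ lies between two positive constants. \qed

\subsection{Proof of Corollary~\ref{cor:pf}}\label{app:pf}
The description of the branch is known \cite{JDS20}, and we include the short argument. At a positive real solution, the Jacobian of \eqref{eq:pf} has two diagonal blocks. The block for real perturbations is $[V]A$, where $A=\Lap-\rho[d/V^2]$. The block for imaginary perturbations is $[V](\Lap+\rho[d/V^2])$, which is invertible.

Continue the branch as long as $A\succ0$. Then $dV/d\rho=-A^{-1}(d/V)<0$ and $\rho d_i/\Lap_{ii}\le V_i^2\le1$. So the branch ends at a point $(V^\circ,\rho^\circ)$ with $V^\circ>0$, where $A$ is singular and positive semidefinite. By the Perron--Frobenius theorem, its kernel is spanned by a vector $r>0$. The left null vector is $\ell=r/V^\circ$, acting on the real parts of the equations.

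Let $\Sigma=[\ell]\Lap+\Lap[\ell]$. This matrix is symmetric and irreducible, with nonpositive off-diagonal entries. The equation $\ell^TJ^\circ=0$ says that $\Sigma V^\circ=[\ell]\Lap\one$, which is nonnegative and nonzero. Hence $\Sigma\succ0$, and $P(y,y)=\frac12\overline y^T\Sigma y$ is positive definite. With $t=\rho^\circ-\rho$ we have $s=\ell^Td>0$, so the fold is simple. The identity
\[\ell^T\mathrm{Re}\,f=P(V-V^\circ,V-V^\circ)-t\,\ell^Td\]
excludes solutions for $t<0$.

If $c=0$, then $Q(r,r)=\rho^\circ[d]\,r^2/V^{\circ2}$ is parallel to $d$, so $r$ is parallel to $V^\circ$. Then $\Lap V^\circ=\rho^\circ d/V^\circ=\Lap(\one-V^\circ)$. This forces $V^\circ=\frac12\one$ and makes $\Lap^{-1}d$ constant, contrary to the hypothesis. Therefore $c\neq0$ and $\beta>0$.

It remains to handle nominal points with $\ts\ge t_0$. By compactness, finitely many certificates cover that part of the branch. Suppose that such nominal points certified values $t\to0$. Passing to a limit in \eqref{eq:mid} gives a nominal point $x^\star$ with $x^\star+2v=x^\circ$ at $t=0$. As in Appendix~\ref{app:mid}, $F(2x^\circ-x^\star)=F(x^\star)$, that is, $J^\circ(x^\star-x^\circ)=0$. Then $F(x^\star)-F(x^\circ)$ is a nonzero multiple of both $Q(r,r)$ and $d$, which forces $c=0$. So these nominal points leave a fixed gap, and Corollary~\ref{cor:count} gives the count.

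For the $\infty$-norm, $\theta=1$ would make a multiple of $r$ a maximizer of the strictly convex form $P$ on the unit ball. All entries of $r$ would then be equal. But $A\one=0$ gives $\Lap\one>0$, so every bus would be adjacent to the slack bus. Proposition~\ref{prop:fixed} now applies. \qed

\emph{Reciprocal voltages.}
For real $\gamma=1/V$, the system is
\[\gamma-\one-\rho[\gamma]\Lap^{-1}[d]\gamma=0.\]
At the fold, the null vectors are negative multiples of $[d]\ell$ on the left and of $r/V^{\circ2}$ on the right. The form $P(y,y)$ is a positive multiple of $y^T[d][\ell]\Lap^{-1}[d]y$. This equals $\frac12\eta^T\Sigma\eta$ with $\eta=\Lap^{-1}[d]y$, so it is positive definite. Its coefficients are positive, and $s(\gamma)=P(\gamma,\gamma)/\rho^\circ$. Hence $\mu<0$, and $\beta>0$ unless $c=0$.

\subsection{Proofs of Theorems~\ref{thm:star} and~\ref{thm:deg}}\label{app:ex}
\emph{Theorem~\ref{thm:star}.}
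Fix a certified target and a bus $j$. Apply Lemma~\ref{lem:mid} with $\ell=(1,-2b_j)$ on that bus and zero elsewhere. Then $P=z_j^2+w_j^2$, and a minimizer has $(z_j,w_j)=(0,b_j)$. By \eqref{eq:twov}, the $w_j$-component of $x^\star+2v-x_\ell$ is $b_j-w_j^\star$. Hence
\[a_j-b_j^2\ge\tfrac12(b_j-w_j^\star)^2 .\]
Consider the targets with $a_j-b_j^2=\epsilon$ for all $j$. One nominal point certifies only those whose vector $b$ lies in a cube of side $2\sqrt{2\epsilon}$. Covering $[-1,1]^k$ takes at least $(2\epsilon)^{-k/2}$ such cubes.

For the upper bound, consider one bus. By \eqref{eq:twov}, $|v|\le z^\star/2$ whenever $z^{\star2}/2\le a-b^2\le z^{\star2}$ and $|b-w^\star|\le z^\star/4$. Take $z^{\star2}=2^{-i}$ for $0\le i\le\log_2(1/\epsilon)$, and take $w^\star$ on a grid of spacing $z^\star/2$. This uses $O(\epsilon^{-1/2})$ nominal points. For $k$ buses, take all products of these points, with the norm $\max_j|y_j|/z_j^\star$. Then $h=\frac12$ and $e\le\frac12$. \qed

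\emph{Theorem~\ref{thm:deg}.}
Put $k=2^{n-5}$ and $\psi=x_{m-1}=t^k$. The matrix $A$ in \eqref{eq:deg} satisfies
\[\det A=\psi^4,\qquad\det(dA/d\psi)=4\psi^2-1.\]
So $w=0$ for $t>0$, and $A$ is a diagonal block of the Jacobian $J$ along the branch.

Polarization gives $\norm{B(y,y')}\le2h\norm{y}\norm{y'}$ for every norm. If $t$ is certified, the matrix
\[2B(v,\cdot)=-(t-\ts)J^{-1}\dot J\]
therefore has spectral radius at most $4eh\le1$. Here the dot is the derivative along the branch at $\ts$. Since $\psi\le1/3$, the block $A^{-1}\dot A$ has spectral radius at least
\[|\det(A^{-1}\dot A)|^{1/2}\ge\frac{\dot\psi}{2\psi^2}.\]
Thus $|t-\ts|\le2\ts^{k+1}/k\le\frac23\ts$.

A certificate that meets $[\epsilon,2\epsilon]$ consequently has $\ts\le6\epsilon$, and it covers a length of at most $4(6\epsilon)^{k+1}$. At least $\frac1{24}(6\epsilon)^{-k}$ certificates are needed. \qed

\end{document}
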